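# A SHORT CONVERGENCE PROOF FOR THE GRADIENT PROJECTION METHOD WITH BOUNDED EXACT STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiu, Wang and Kong proved that the gradient projection method with bounded exact stepsizes on a closed convex subset of $R^n$ converges to a minimizer, provided that the objective is convex, has a Lipschitz continuous gradient and attains its minimum. We give a short, self-contained proof under the same hypotheses. One elementary inequality, applied twice, both controls the distance to each solution and shows that accumulation points are solutions. The proof needs no auxiliary Armijo search, no monotonicity properties of the projection arc and no case distinction.

*Mathematics subject classification:* 90C25, 65K05.

*Key words:* Gradient projection method, Bounded exact stepsize, Convergence of iterates.

## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $f$ be continuously differentiable on $\Omega$. The problem under study is

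$$\min\{f(x)\mid x\in\Omega\}. \tag{1}$$

We write $\Omega^*$ for its set of stationary points, that is, the points $z\in\Omega$ with

$$\langle\nabla f(z),y-z\rangle\ge 0,\quad\forall y\in\Omega. \tag{2}$$

For convex $f$, these are exactly the minimizers.

Let $P$ be the Euclidean projection onto $\Omega$. Starting from $x^0\in\Omega$, the gradient projection method of Goldstein [2] and Levitin and Polyak [6] sets

$$x^{k+1}=x^k(\alpha_k),\qquad\text{where } x^k(\alpha):=P[x^k-\alpha\nabla f(x^k)]. \tag{3}$$

The *bounded exact stepsize rule* fixes a constant $c>0$, of any size, and takes any

$$\alpha_k\in\arg\min\{f(x^k(\alpha))\mid 0\le\alpha\le c\}. \tag{4}$$

Exact searches along the projection arc go back to McCormick and Tapia [7], and Hager and Park [3] applied them to graph partitioning. For convex problems and searches of Armijo type, convergence of the whole sequence is treated in [1, 4, 9, 11]. For exact searches, Taylor, Hendrickx and Glineur [10] obtain linear rates under strong convexity. The theorem that concerns us is due to Xiu, Wang and Kong [12, Theorem 3.3]: if $f$ is convex, $\nabla f$ is Lipschitz continuous on $\Omega$ and $\Omega^*\neq\emptyset$, then the sequence given by (3) and (4) converges to a point of $\Omega^*$.

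Their proof is the only earlier one known to us. It attaches an auxiliary Armijo stepsize to each iterate, bounds it from below, and separates two cases according to whether it is larger or smaller than $\alpha_k$. Each case uses a different monotonicity property of the projection arc [12, Lemma 2.2 (iii), (iv)], quoted there without proof. The stationarity of accumulation points draws on a separate analysis, carried out in the proofs of [12, Theorems 3.1 and 3.2].

We replace all of these steps by Lemma 2.2 below, which comes from evaluating the quadratic upper model of $f$ on a segment from $x^k$ to a feasible point $y$. The tools are familiar. Comparing an exact step with a fixed step is standard (see, e.g., [5, Section 2]). Nesterov [8] uses such a segment, with $y$ a minimizer, to estimate function values. The decreasing quantity in our proof and the closing subsequence argument are those of [12], and belong to the quasi-Fejér technique of [1, 4]. The simplification comes from taking $y$ to be *the next iterate*. The quadratic error in the lemma then cancels exactly against the term $-\|x^k-x^{k+1}\|^2$ in the distance estimate, a term that is discarded in [12].

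Section 2 proves the lemmas, and Section 3 proves the theorem.

## 2. Some Lemmas

Throughout, $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $L$. A Lipschitz constant can always be increased, and the method does not involve $L$. So we assume without loss of generality that

$$L\ge 1/c.$$

The first lemma consists of two textbook facts, whose proofs we include for completeness.

**Lemma 2.1.** *For all $w\in R^n$ and $x,y\in\Omega$,*

(i) $\langle P[w]-w,\ y-P[w]\rangle\ge0$;

(ii) $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

*Proof.* (i) On $[0,1]$, the function $t\mapsto\|P[w]+t(y-P[w])-w\|^2$ is smallest at $t=0$, so its derivative there is nonnegative.

(ii) The difference $f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ equals $\int_0^1\langle\nabla f(x+t(y-x))-\nabla f(x),y-x\rangle\,dt$, and the integrand is at most $Lt\|y-x\|^2$. ∎

For a sequence given by (3) and (4), put

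$$g^k:=\nabla f(x^k),\qquad \Delta_k:=f(x^k)-f(x^{k+1}).$$

Since $x^k(0)=x^k$, rule (4) gives $\Delta_k\ge0$.

**Lemma 2.2.** *For all $k\ge0$, $y\in\Omega$ and $\theta\in(0,1]$,*

$$\langle g^k,x^k-y\rangle\le\frac{\Delta_k}{\theta}+\frac{L\theta}{2}\|x^k-y\|^2. \tag{5}$$

*Proof.* The quadratic

$$q(u):=f(x^k)+\langle g^k,u-x^k\rangle+\tfrac L2\|u-x^k\|^2$$

differs from $\frac L2\|u-(x^k-g^k/L)\|^2$ by a constant, so $x^k(1/L)$ minimizes it on $\Omega$. Using in turn rule (4) with $1/L\le c$, Lemma 2.1 (ii) and $x^k+\theta(y-x^k)\in\Omega$, we get

$$f(x^{k+1})\le f(x^k(1/L))\le q(x^k(1/L))\le q(x^k+\theta(y-x^k)).$$

The last term is $f(x^k)-\theta\langle g^k,x^k-y\rangle+\frac{L\theta^2}{2}\|x^k-y\|^2$, which gives (5). ∎

## 3. Main Results

We can now prove the theorem of Xiu, Wang and Kong.

**Theorem 3.1.** *Let $f$ be convex on $\Omega$ with Lipschitz continuous gradient on $\Omega$, and let $\Omega^*\ne\emptyset$. Then, for any $c>0$ and $x^0\in\Omega$, every sequence $\{x^k\}$ satisfying (3) and (4) converges to a point of $\Omega^*$.*

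*Proof.* Take $y=x^{k+1}$ and $\theta=1/(cL)$ in (5). The right-hand side is nonnegative and $0\le\alpha_k\le c$, so

$$2\alpha_k\langle g^k,x^k-x^{k+1}\rangle\le 2c^2L\,\Delta_k+\|x^k-x^{k+1}\|^2. \tag{6}$$

Let $z\in\Omega^*$. By convexity, $\langle g^k,z-x^k\rangle\le f(z)-f(x^k)\le0$. Applying first Lemma 2.1 (i) with $w=x^k-\alpha_kg^k$ and $y=z$, then this inequality, and then (6), we obtain

$$\begin{aligned}
\|x^{k+1}-z\|^2-\|x^k-z\|^2
&=2\langle x^k-x^{k+1},z-x^{k+1}\rangle-\|x^k-x^{k+1}\|^2\\
&\le2\alpha_k\langle g^k,z-x^{k+1}\rangle-\|x^k-x^{k+1}\|^2\\
&\le2\alpha_k\langle g^k,x^k-x^{k+1}\rangle-\|x^k-x^{k+1}\|^2\\
&\le2c^2L\,\Delta_k .
\end{aligned}$$

Thus, with $f^*$ the optimal value of (1), the sequence

$$V_k(z):=\|x^k-z\|^2+2c^2L\,(f(x^k)-f^*) \tag{7}$$

is nonincreasing for every $z\in\Omega^*$. In particular, $\{x^k\}$ is bounded, and a subsequence converges to some $x^\infty\in\Omega$.

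Since $\{f(x^k)\}$ is nonincreasing and bounded below, $\Delta_k\to0$. Passing to the limit in (5) along the subsequence, with $y\in\Omega$ and $\theta\in(0,1]$ fixed, gives

$$\langle\nabla f(x^\infty),x^\infty-y\rangle\le\frac{L\theta}{2}\|x^\infty-y\|^2.$$

Letting $\theta\downarrow0$ shows that $x^\infty$ satisfies (2), so $x^\infty\in\Omega^*$ and $f(x^\infty)=f^*$. Hence $V_k(x^\infty)$ is nonincreasing and tends to zero along the subsequence. Therefore $\|x^k-x^\infty\|^2\le V_k(x^\infty)\to0$. ∎

As a by-product, the same inequality gives a rate of convergence, which is not stated in [12]. We use the weights $2/(k+2)$ familiar from the conditional gradient method.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $L\ge1/c$ be a Lipschitz constant of $\nabla f$ on $\Omega$, let $z\in\Omega^*$, and define $V_0(z)$ by (7). Then*

$$f(x^k)-f^*\le\frac{2L\,V_0(z)}{k+1},\quad\forall k\ge1.$$

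*Proof.* Put $e_k=f(x^k)-f^*$. We have $e_k\le\langle g^k,x^k-z\rangle$ by convexity, and $\|x^k-z\|^2\le V_0(z)$ because (7) is nonincreasing. So (5) with $y=z$ and $\theta=2/(k+2)$ gives

$$e_k\le\frac{k+2}{2}(e_k-e_{k+1})+\frac{L\,V_0(z)}{k+2}.$$

Multiplying by $2(k+1)$, we get $(k+1)(k+2)e_{k+1}\le k(k+1)e_k+2LV_0(z)$. Summation yields $k(k+1)e_k\le2kLV_0(z)$. ∎

## 4. Concluding Remarks

The proof of Theorem 3.1 uses $f$ and $\nabla f$ only at points of $\Omega$. It requires neither bounded level sets nor a positive lower bound on the stepsizes.

It also shows how little of the exact search matters. Lemma 2.2 uses rule (4) only through the comparison

$$f(x^{k+1})\le f(x^k(1/L)), \tag{8}$$

and $\Delta_k\ge0$ is the case $y=x^k$ of that lemma. Hence, under the same assumptions on $f$ and $\Omega^*$, Theorem 3.1 and Corollary 3.2 hold for any stepsizes $\alpha_k\in[0,c]$ that satisfy (8) with a fixed Lipschitz constant $L\ge1/c$. For example, it is enough to minimize over a finite subset of $[0,c]$ containing $1/L$.
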